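# The Price of a Smooth Borda Function: Sharp Limits for Every Kernel in Active Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Active exploration with preference feedback can be reduced to kernel regression on the contextual Borda function. The guarantee of Mehta et al. (2023) for this reduction assumes that the Borda function obeys the same RKHS norm bound $B$ as the reward. We determine what this assumption costs when $B$ is large, for logistic preferences and Matérn-$\nu$ rewards ($\nu>1$) on a context–action cube of dimension $D$. The worst-case Matérn norm of the Borda function is $\Theta(B^{\nu+(D-1)/2})$. Every bounded kernel in which the norm is $O(B^p)$ has information gain $\Omega(T^{D/(2p+1)})$, and Matérn kernels attain this trade-off up to logarithms. Hence no fixed bounded kernel gives both an $O(B)$ Borda norm and a vanishing bound in their theorem.

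We then consider learners that must be correct on a whole RKHS ball containing these Borda functions. With the best kernel, a small Borda error $\varepsilon$ in every context, with failure probability $\delta\le\varepsilon/B$, costs
$$\Theta\Big(\big[(B\log B)^D+(B/\varepsilon)^{D/\nu}\big]\,\varepsilon^{-2}\log(1/\delta)\Big)$$
labels. The exponent of the first term does not improve with smoothness. A learner that uses the reward model directly is polynomially cheaper in $B$ whenever $D(1-1/\nu)>2$.

## 1 Introduction

Preference labels are expensive, so a learner that can choose its prompts and responses should choose them well. Mehta et al. (2023) model this task as an active contextual dueling bandit. Their algorithm, AE-Borda, compares a chosen action with a uniformly random one. The label is then a noisy value of the *contextual Borda function*, and tools from kernel bandits apply directly. For a fixed norm bound and confidence, the error in the worst context is of order $\Phi_T/\sqrt T$, where $\Phi_T$ is the maximum information gain.

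This argument needs a bound on the RKHS norm of the Borda function. Mehta et al. assume one and note the difficulty of deriving it from the norm of the reward. In their simulations, the Borda norm is usually the smaller of the two, increasingly so in higher dimensions. Their proof also leaves some freedom: the kernel used for regression need not be the kernel that describes the reward.

In this work, we determine how far the reduction can be improved by any choice of kernel. We use the logistic link, contexts and actions in unit cubes of total dimension $D$, and Matérn-$\nu$ rewards of norm at most $B$, with $\nu>1$ and $B$ large. Our contributions are:

- **The order of the Borda norm.** In the reward's own kernel, its worst-case value is $\Theta(B^{\nu+(D-1)/2})$. The exponent grows with the dimension.
- **A trade-off for every bounded kernel.** A Borda norm of $O(B^p)$ forces $\Phi_T=\Omega(T^{D/(2p+1)})$, which Matérn kernels attain up to logarithms. For squared exponential and bilinear rewards, the lower bound holds with the context dimension in place of $D$.
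- **The label cost of the best kernel.** We give upper and lower bounds for learners that must be correct on a whole RKHS ball of Borda functions. They agree up to constants at high confidence. A kernel with two length scales is optimal, and the reward's own kernel is not.
- **A separation.** When $D(1-1/\nu)>2$, all such learners need polynomially more labels, as a function of $B$, than a simple learner that estimates the reward.

## 2 Related Work

**Borda Reductions.** Xu et al. (2020) assumed a smooth Borda function in kernelized optimization with duels, and Mehta et al. (2023) extended the approach to contexts. Das et al. (2024) observed that a linear reward generally has a nonlinear Borda function, and Kayal et al. (2025) also describe the assumption as strong. These remarks leave open whether another kernel repairs it. We know of no published result giving the growth of the Borda norm or a lower bound for this reduction over all kernels. Pásztor et al. (2024) and Kayal et al. (2025) fit the reward directly. Their analyses involve an inverse link slope that can be exponential in $B$.

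**Lower Bounds for Kernel Bandits.** Scarlett et al. (2017) and Cai and Scarlett (2021) obtain lower bounds by hiding a narrow bump in the RKHS ball of a given kernel. Ma and Scarlett (2026) give a general lower bound in terms of information gain. Our final testing step is the standard bump argument. The main work is to produce the bumps when all we know about the kernel is that it represents certain Borda functions.

**Approximation and Composition.** Linear methods approximate families of sigmoidal ridge functions poorly (Barron, 1993; Yehudai and Shamir, 2019; Wu and Long, 2022). This is the closest precedent for our trade-off. It does not apply directly, because averaging over the opponent can smooth the sigmoid away. Taking a Fourier transform in the bias to turn ridges into plane waves goes back to Irie and Miyake (1988) and underlies ridgelet analysis (Candès, 1999). For a fixed outer function, the exponent $s-1/2$ is familiar from composition estimates in Sobolev spaces (Runst and Sickel, 1996; Bourdaud et al., 2010). Our upper bound uses the telescoping argument of Meyer (1981).

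## 3 Problem Setting

Let $\mathcal X=[0,1]^{d_X}$ and $\mathcal A=[0,1]^{d_A}$, with $d_X,d_A\ge1$. Write $D=d_X+d_A$ and $z=(x,a)$. A *preference function* is a measurable map $f:\mathcal X\times\mathcal A^2\to[0,1]$ with $f(x,a,a')+f(x,a',a)=1$. In each round, the learner picks $(x,a,a')$ and receives a Bernoulli label with mean $f(x,a,a')$.

The *centered Borda function* of $f$ is
$$g(x,a)=\int_{\mathcal A}f(x,a,a')\,da'-\tfrac12 .$$
A reward $r$ induces the preference function $\rho(r(x,a)-r(x,a'))$, where $\rho(t)=1/(1+e^{-t})$. We denote its centered Borda function by $g_r$.

The *Borda error* of a policy $\pi$ is $\sup_x[\sup_a g(x,a)-g(x,\pi(x))]$. The same expression with $r$ in place of $g$ is $\operatorname{SubOpt}(\pi)$. Since $\rho'\le1/4$, the Borda error is at most $\operatorname{SubOpt}(\pi)/4$. Mehta et al. bound the Borda error and then convert it to $\operatorname{SubOpt}$ through a separate assumption.

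Fix $\nu>1$ and put $s=\nu+D/2$. Let $\kappa_\nu$ be the Matérn-$\nu$ kernel with a fixed length scale, and let $\mathcal R_B$ be its RKHS ball of radius $B$. Its norm is equivalent to the Sobolev norm $H^s$ on the cube (Kanagawa et al., 2018). In particular, its elements are the restrictions of functions in $H^s(\mathbb T^D)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$.

For an arbitrary positive semidefinite kernel $\kappa$, define
$$\Gamma_\kappa(B)=\sup_{r\in\mathcal R_B}\|g_r\|_\kappa,\qquad
\Phi_T=\sup_{z_1,\dots,z_T}\tfrac12\log\det\big(I+\eta^{-2}[\kappa(z_i,z_j)]\big).$$
Functions outside the RKHS have infinite norm, points may repeat, and $\eta>0$ is fixed.

Mehta et al. use the uncentered function $f_r=g_r+1/2$. Since $g_r=(f_r-f_{-r})/2$, lower bounds on $\Gamma_\kappa$ also hold for $\sup_r\|f_r\|_\kappa$. For Matérn kernels, the two quantities differ by at most a constant.

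The positive constants $c,C,B_0,\varepsilon_0$ depend only on the dimensions, the reward kernel and $\eta$. They never depend on $\kappa$, $B$, $\varepsilon$ or $\delta$. The symbol $\asymp$ denotes equality up to such constants. We assume $B\ge B_0$ throughout.

## 4 The Borda Norm in the Kernelized Setting

### 4.1 Methods

Our results rest on two structural facts. Any RKHS that represents the Borda functions also contains many narrow bumps of small norm. Conversely, each Borda function is a function of Matérn norm $O(B)$ plus a function that is analytic at scale $1/B$.

**Building Needles.** Let $q_1,\dots,q_N$ be continuous functions of $(x,a,a')$ that are antisymmetric in the two actions, and put $g_j=\int q_j\,da'$. We call them a *needle family* with peaks $z_1,\dots,z_N$ if:

- **(N1)** $g_j(z_j)\ge1$, and the sets $\{g_j>1/2\}$ are pairwise disjoint;
- **(N2)** $\sum_jq_j^2\le C$ everywhere;
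- **(N3)** the peaks have at most $N/2$ distinct contexts.

**Lemma 4.1.** *Let $\kappa$ be any kernel with $\Gamma=\Gamma_\kappa(B)<\infty$, and let $1\le L\le\log B$. There is a needle family with $N\asymp(BL)^D$ and*
$$\|g_j\|_\kappa^2\le Ce^{4\pi L}B^{1-D}\Gamma^2\qquad\text{for all }j.$$
*The matrix $[g_j(z_i)]$ has smallest singular value at least $1/2$. The peaks lie in the box $\Omega=\{z:a_1\ge2/3\}$, and $\|g_j\|_{L^2(\Omega)}^2\le C(BL)^{-D}$.*

We construct the needles from rewards that are nearly flat on one part of the action space and form a steep ramp on another. Many opponents then have almost the same reward. The Borda function therefore changes by a constant across a layer of width about $1/B$, where the ramp crosses that reward. A signed sum of four Borda functions isolates the layer, and superposing layers of different orientations produces a needle.

**Separating Two Scales.** The matching upper bounds come from the following decomposition.

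**Lemma 4.2.** *For each $r\in\mathcal R_B$ there are functions $G,R$ on $\mathbb T^D$ such that $g_r=G+R$ on the cube and*
$$\sum_{k\in\mathbb Z^D}(1+|k|^2)e^{c_1|k|/B}|\widehat G(k)|^2\le CB,\qquad \|R\|_{H^s}\le CB,$$
*where $c_1>0$ is a constant.*

### 4.2 Theoretical Analysis

We first answer the question of Mehta et al. for the reward's own kernel.

**Theorem 4.3.** *In the setting of Section 3, $\Gamma_{\kappa_\nu}(B)\asymp B^{\nu+(D-1)/2}$.*

The next theorem requires no continuity, stationarity or eigenvalue decay.

**Theorem 4.4.** *Let $\kappa$ be any kernel with $\kappa(z,z)\le1$, possibly depending on $B$. Then*
$$\Gamma_\kappa(B)\ge cB^{(D-1)/2},\qquad\text{and}\qquad \Phi_T\ge cB^D\ \text{ for all }T\ge CB\,\Gamma_\kappa(B)^2.$$
*Consequently, a fixed kernel with $\Gamma_\kappa(B)=O(B^p)$ has*
$$\Phi_T=\Omega\big(T^{D/(2p+1)}\big).$$
*These statements hold with $d_X$ in place of $D$ if $\mathcal R_B$ is instead the ball of a squared exponential kernel or of the bilinear kernel $(1+x\cdot x')(a\cdot a')$.*

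**Proof Overview.** A needle of height one and width $1/B$ has Matérn norm at least $cB^\nu$. Comparing this with Lemma 4.1 gives the lower bound of Theorem 4.3, and Lemma 4.2 gives the upper bound. For Theorem 4.4, the needles force about $B^D$ eigenvalues of a kernel matrix to be at least $cB^{D-1}/\Gamma_\kappa(B)^2$. Sampling the peaks repeatedly turns these eigenvalues into information gain. Appendices A–D contain the proofs.

**Concrete Bounds.** The Matérn kernel of smoothness $\nu'\in(1,\nu]$ has Borda norm $O(B^p)$ with $p=\nu'+(D-1)/2$. This follows from Theorem 4.3 and the inclusion of Sobolev balls. Its information gain is $\widetilde O(T^{D/(2\nu'+D)})$, by the bound of Vakili et al. (2021) applied to the equivalent periodic kernel. Since $2\nu'+D=2p+1$, the trade-off is tight up to logarithms throughout this range.

The AE-Borda bound vanishes only if $\Phi_T=o(\sqrt T)$. For Matérn rewards and a fixed bounded kernel, this requires $p>D-1/2$. Linear growth of the Borda norm has the following consequences.

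| Dimension | Consequence of $\Gamma_\kappa(B)=O(B)$ |
|---|---|
| $D=2$ | $\Phi_T=\Omega(T^{2/3})$ |
| $D=3$ | $\Phi_T=\Omega(T)$ |
| $D\ge4$ | No such bounded kernel exists |

The squared exponential kernel has $\Phi_T=O(\log^{D+1}T)$ (Srinivas et al., 2010). If it is used for both the reward and the regression, Theorem 4.4 shows that the worst-case Borda norm is at least $\exp(cB^{d_X/(D+1)})$, possibly infinite.

These worst-case statements do not contradict the simulations of Mehta et al., which draw random rewards from fixed distributions. They show that the observed norm comparison cannot hold uniformly.

## 5 The Label Cost of the Best Kernel

A large norm or information gain might reflect only a loose analysis. We therefore turn to the number of labels needed by any learner that relies on the same premise as AE-Borda.

Let $\Gamma_\kappa(B)<\infty$. Call a learner *sound* if, for every preference function with $\|g\|_\kappa\le\Gamma_\kappa(B)$, it stops and returns a policy of Borda error at most $\varepsilon$ with probability at least $1-\delta$. It may choose contexts, both actions and its stopping time adaptively.

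The analysis of AE-Borda's Borda error uses only the norm bound. Run on centered labels until its guarantee reaches $\varepsilon$, AE-Borda is thus sound. So is any refinement whose correctness rests on that bound alone.

Let $\mathcal T_\kappa$ be the smallest worst-case expected number of labels of a sound learner, where the cost is measured only on rewards in $\mathcal R_B$. Put
$$K=B\log B+(B/\varepsilon)^{1/\nu}.$$
Our upper bound uses the kernel
$$\kappa^\star_B(z,z')=\sum_{k\in\mathbb Z^D}\lambda_k\cos\big(k\cdot(z-z')\big),\qquad
\lambda_k=Be^{-c_1|k|/B}+B^2(1+|k|^2)^{-s}.$$

**Theorem 5.1.** *Let $\varepsilon\le\varepsilon_0$ and $\delta\le1/10$.*

*(a) Every kernel with $\Gamma_\kappa(B)<\infty$ satisfies $\mathcal T_\kappa\ge cK^D\varepsilon^{-2}\log(1/\delta)$.*

*(b) The kernel $\kappa_B^\star$ has $\Gamma_{\kappa_B^\star}(B)\le C$ and $\mathcal T_{\kappa^\star_B}\le CK^D\varepsilon^{-2}\log(K/\delta)$.*

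*(c) The reward's own kernel satisfies $\mathcal T_{\kappa_\nu}\ge c\,B^{D+D(D-1)/(2\nu)}\varepsilon^{-2-D/\nu}\log(1/\delta)$.*

*Both lower bounds already hold for the expected cost at $r=0$.*

Parts (a) and (b) match up to constants when $\delta\le\varepsilon/B$. The following nonadaptive procedure attains (b).

> **Algorithm 1.**
> 1. Take $m=\lceil CK\rceil$ and the Chebyshev grid of Lemma E.2.
> 2. At each grid point, collect $\lceil C\varepsilon^{-2}\log(m/\delta)\rceil$ labels against uniform opponents.
> 3. Apply the reconstruction of Lemma E.2 to the centered win rates.
> 4. Return a greedy policy for the reconstructed function.

**Comparison with Reward Estimation.** The alternatives behind the $(B\log B)^D$ term lie in the RKHS ball, but need not come from rewards in $\mathcal R_B$. Thus Theorem 5.1 limits what can be guaranteed from the Borda norm alone. It does not assert that AE-Borda returns a bad policy at smaller budgets.

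Using the reward model can give a much better guarantee. The next learner compares nearby actions, an idea familiar from dueling gradient methods (Yue and Joachims, 2009).

**Proposition 5.2.** *For $\varepsilon\le\varepsilon_0$ and $\delta\le1/10$, some learner achieves $\operatorname{SubOpt}\le\varepsilon$ with probability $1-\delta$ for every $r\in\mathcal R_B$, using at most*
$$C\,B^{2+D/\nu}\,\varepsilon^{-2-D/\nu}\log\frac B{\varepsilon\delta}$$
*labels.*

For example, fix $\varepsilon$ and $\delta$, and take $\nu=5/2$ and $d_X=d_A=10$, the largest dimensions in the norm simulations of Mehta et al. Up to logarithms, the reduction needs at least $B^{96}$ labels with the reward's kernel and $B^{20}$ with the best kernel. Reward estimation needs at most $B^{10}$.

## 6 Summary

For logistic preferences and Matérn rewards with $\nu>1$, we found the growth of the Borda norm, its trade-off against information gain, and the label cost of the best kernel reduction. A kernel with two scales removes the inflated norm from the leading term as $\varepsilon\to0$. No kernel removes the $(B\log B)^D$ term. For squared exponential and bilinear rewards we proved lower bounds only, and we did not treat other link functions.

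# Appendix

## A Fourier Averaging in an RKHS

We use the characteristic function of the logistic distribution:
$$\int_{\mathbb R}\rho'(t)e^{-i\tau t}\,dt=\Lambda(\tau):=\frac{\pi\tau}{\sinh\pi\tau}.\tag{1}$$
For $n\le D$, fix a smooth even probability density $\omega$ supported in $[-1,1]^n$. Its transform $\varphi(\xi)=\int\omega(w)e^{iw\cdot\xi}dw$ is real, decays faster than every power, and has $\varphi(0)=1$.

**Lemma A.1.** *Let $\beta,L,A\ge1$. For $w\in[-1,1]^n$ and $|b|\le3n\beta$, let $h_{w,b}$ be functions with $\|h_{w,b}\|_\kappa\le M$ that are pointwise continuous in $(w,b)$. In the complexified RKHS, define*
$$U_y=\int\!\!\int_{|b|\le3n\beta}\omega(w)e^{-i\tau(\beta w\cdot y+b)}h_{w,b}\,db\,dw .$$
*There are $\tau\in[L,2L]$ and a translate $\mathcal G$ of the lattice $\frac A{\tau\beta}\mathbb Z^n$ such that $\sum_{y\in\mathcal G}\|U_y\|_\kappa^2\le C\beta M^2$.*

*Proof.* A bounded, pointwise continuous family in an RKHS is weakly continuous. It therefore lies in a separable subspace, and the integrals exist as Bochner integrals.

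Put $E_{\tau,w}=\int_{|b|\le 3n\beta}e^{-i\tau b}h_{w,b}\,db$. Plancherel's theorem for Hilbert-valued functions gives $\int\|E_{\tau,w}\|_\kappa^2d\tau\le C\beta M^2$. Hence some $\tau\in[L,2L]$ satisfies
$$\int\omega(w)^2\|E_{\tau,w}\|_\kappa^2\,dw\le C\beta M^2 .$$
Applying Plancherel in $w$ gives $\int_{\mathbb R^n}\|U_y\|_\kappa^2dy\le C(\tau\beta)^{-n}\beta M^2$. The average of the lattice sum over all translates is $(\tau\beta/A)^n$ times this integral. ∎

## B Proof of Lemma 4.1

**The rewards.** Let $P=\{a:a_1\le1/3\}$ and $W=\{a:a_1\ge2/3\}$, so that $\Omega=\mathcal X\times W$. Fix smooth functions $\chi,\psi_0,\psi_1:\mathcal A\to[0,1]$ such that:

- $\chi=0$ on $P$ and $\chi=1$ on $W$;
- $\psi_0$ is supported in $P$ and equals $1$ for $a_1\le1/4$;
- $\psi_1$ is supported in $W$ and equals $1$ for $a_1\ge3/4$.

For $w\in[-1,1]^D$, $|b|\le3D\beta$ and signs $\sigma,\sigma'$, put
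$$r^{\sigma\sigma'}_{w,b}(z)=\chi(a)(\beta w\cdot z+b)+\frac{\sigma\psi_1(a)+\sigma'\psi_0(a)}L .$$
The Matérn norm of this reward is at most $C(\beta+1)$. Take $\beta=c_0B$ with $c_0$ small enough that all these rewards lie in $\mathcal R_B$.

Let $H_{w,b}(x,a,a')$ be the sum of their four preference functions with coefficients $\sigma\sigma'$. Since the coefficients sum to zero,
$$h_{w,b}:=\int H_{w,b}\,da'=\sum_{\sigma,\sigma'}\sigma\sigma' g_{r^{\sigma\sigma'}_{w,b}},\qquad\text{so}\qquad\|h_{w,b}\|_\kappa\le4\Gamma .$$
The function $H_{w,b}$ is antisymmetric in the actions. It vanishes unless one action lies in $W$ and the other in $P$, because otherwise the preferences do not depend on one of the signs.

**Plane waves.** For $a\in W$ and $a'\in P$ we have $H_{w,b}=Q(\beta w\cdot z+b)$, where
$$Q(t)=\sum_{\sigma,\sigma'}\sigma\sigma'\rho\Big(t+\frac{\sigma\psi_1(a)-\sigma'\psi_0(a')}L\Big),\qquad |Q(t)|\le Ce^{-|t|}.$$
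For $\tau\in[L,2L]$, let $S_i=\sin(\tau\psi_i/L)$, which is nonnegative. Integration by parts and (1) give
$$\int_{\mathbb R}Q(t)e^{-i\tau t}dt=-\frac{4\pi i}{\sinh\pi\tau}S_1(a)S_0(a').$$
Since $|\beta w\cdot z|\le D\beta$, it follows that
$$\int_{|b|\le3D\beta}H_{w,b}\,e^{-i\tau b}db=-\frac{4\pi i}{\sinh\pi\tau}S_1(a)S_0(a')\,e^{i\tau\beta w\cdot z}+O(e^{-\beta}).\tag{2}$$

**Localization.** Put $k=\tau\beta\asymp BL$ and $\mu=\sin(\tau/L)\int S_0\,da'$, so that $\mu\ge\frac14\sin^21$. Define
$$q_y=\operatorname{Re}\left[\frac{i\sinh\pi\tau}{2\pi\mu}\int\!\!\int_{|b|\le3D\beta}\omega(w)e^{-i\tau(\beta w\cdot y+b)}H_{w,b}\,db\,dw\right],\qquad g_y=\int q_y\,da'.$$
With $U_y$ as in Lemma A.1, we have $\|g_y\|_\kappa\le Ce^{2\pi L}\|U_y\|_\kappa$. By (2), for $a\in W$ and $a'\in P$,
$$q_y(x,a,a')=\frac2\mu S_1(a)S_0(a')\,\varphi\big(k(z-y)\big)+O(e^{2\pi L-\beta}).$$
Because $L\le\log B$, the error is smaller than any fixed power of $1/k$ once $B$ is large.

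Restrict $y$ to the box $\Omega_0=\{z\in[0,1]^D:a_1\ge3/4\}$. Then $g_y(y)\ge1$, and
$$|q_y(x,a,a')|\le C(1+k|z-y|)^{-D-1}\qquad(a\in W,\ a'\in P).\tag{3}$$
The same bound holds for $|g_y(z)|$ on $\Omega$, which proves the $L^2(\Omega)$ claim.

For $a\in P$, antisymmetry and integration of (3) give $|g_y(x,a)|\le Ck^{-d_A}\le1/2$. For $a\notin P\cup W$, we have $g_y=0$. Thus $\{g_y>1/2\}$ lies within distance $C/k$ of $y$. All these estimates are uniform in $\tau\in[L,2L]$.

**Choosing the peaks.** Take a constant $A$ large enough that, on any lattice of spacing $A/k$, these sets are disjoint and
$$\sum_{v\in\mathbb Z^D\setminus\{0\}}C(1+A|v|)^{-D-1}\le\tfrac12,\tag{4}$$
with $C$ from (3). Lemma A.1 supplies $\tau$ and $\mathcal G$ such that
$$\sum_{y\in\mathcal G}\|g_y\|_\kappa^2\le Ce^{4\pi L}B\Gamma^2 .$$
There are $\asymp k^D$ lattice points in $\Omega_0$. Keep the half with the smallest norms, and call them $z_1,\dots,z_N$. They satisfy the stated norm bound and (N1).

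Summing the square of (3) over the lattice gives (N2). The peaks have only $O(k^{d_X})$ distinct contexts, which gives (N3) for large $B$.

By (4), the off-diagonal part of $[g_j(z_i)]$ has absolute row and column sums at most $1/2$, and hence operator norm at most $1/2$. The diagonal entries are at least $1$, so the smallest singular value is at least $1/2$. ∎

## C Proof of Lemma 4.2

Extend $r$ to $\mathbb T^D$ with $\|r\|_{H^s}\le CB$. Since $s>1+D/2$, Cauchy–Schwarz gives $\sum_k|k||\widehat r(k)|\le CB$. The function $u(x,a,a')=r(x,a)-r(x,a')$ on $\mathbb T^{D+d_A}$ therefore satisfies
$$\|u\|_{H^s}\le CB,\qquad\sum_k|k||\widehat u(k)|\le CB.\tag{5}$$
Note that $s>2$. Let $u_j$ be the Fourier truncation of $u$ to $|k|\le n_j:=2^jB$. Put $F=\rho(u_0)-1/2$ and $E=\rho(u)-\rho(u_0)$.

**Low frequencies.** Let $\xi$ be real and $|y|\le y_0:=c/B$, with $c$ small. By (5),
$$|u_0(\xi+iy)-u_0(\xi)|\le2|y|\sum_k|k||\widehat u(k)|\le1 .$$
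The poles of $\rho$ are at distance at least $\pi$ from the real line, so $F$ is holomorphic near this closed strip. From $\rho'(t)=1/(4\cosh^2(t/2))$ we get $|\rho'(t+\zeta)|\le C\rho'(t)$ for real $t$ and complex $|\zeta|\le1$. Parseval's identity gives
$$\|\nabla u_0(\cdot+iy)-\nabla u_0\|_2\le C|y|\,\|u\|_{H^2}\le C.$$
Combining these bounds and integrating by parts,
$$\|\nabla F(\cdot+iy)\|_2^2\le C+C\int\rho'(u_0)|\nabla u_0|^2=C-C\int\rho(u_0)\,\Delta u_0\le CB .$$
The left side is a constant multiple of $\sum_k|k|^2e^{-2k\cdot y}|\widehat F(k)|^2$. Sum over $y=\pm y_0e_i$, where $e_i$ runs through the coordinate vectors, and use $|\widehat F(0)|\le1/2$. This yields
$$\sum_k(1+|k|^2)e^{c_1|k|/B}|\widehat F(k)|^2\le CB.\tag{6}$$

**High frequencies.** Let $v_j=u_{j+1}-u_j$. Then $E=\sum_{j\ge0}m_jv_j$ uniformly, where $m_j=\int_0^1\rho'(u_j+tv_j)\,dt$.

By (5), every derivative of $u_j+tv_j$ of order $\ell\ge1$ is bounded by $C_\ell Bn_j^{\ell-1}\le C_\ell n_j^\ell$. All derivatives of $\rho$ are bounded, so the derivatives of $m_j$ of order $\ell$ are also at most $C_\ell n_j^\ell$. Fix an integer $\ell>s$. The Leibniz rule gives
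$$\|m_jv_j\|_2\le\|v_j\|_2,\qquad\|m_jv_j\|_{H^\ell}\le Cn_j^\ell\|v_j\|_2 .$$
Let $\Pi_i$ project onto the frequencies with $2^i\le1+|k|<2^{i+1}$. Then
$$2^{is}\|\Pi_iE\|_2\le C\sum_j\min\big\{(2^i/n_j)^s,(n_j/2^i)^{\ell-s}\big\}\,n_j^s\|v_j\|_2 .$$
The matrix of minima has bounded row and column sums, so it is bounded on $\ell^2$. Therefore
$$\|E\|_{H^s}^2\le C\sum_jn_j^{2s}\|v_j\|_2^2\le CB^2.\tag{7}$$

**Averaging over the opponent.** Set $G=\int_{\mathcal A}F\,da'$ and $R=\int_{\mathcal A}E\,da'$. Cauchy–Schwarz and Parseval in $a'$ give $|\widehat G(k)|^2\le C\sum_{k'}|\widehat F(k,k')|^2$, and likewise for $R$. The weights in (6) and (7) increase with the frequency, so both bounds pass to the averages. ∎

## D Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** We have $(1+|k|^2)^{s-1}\le CB^{2s-2}e^{c_1|k|/B}$. Lemma 4.2 thus gives
$$\|g_r\|_{H^s}\le CB^{s-1/2}+CB\le CB^{\nu+(D-1)/2}.$$

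For the lower bound, apply Lemma 4.1 with $\kappa=\kappa_\nu$ and $L=1$. The Sobolev interpolation inequality on the box $\Omega$ gives
$$1\le\|g_1\|_{L^\infty(\Omega)}\le C\|g_1\|_{L^2(\Omega)}^{\nu/s}\|g_1\|_{H^s(\Omega)}^{D/(2s)} .$$
Since $\|g_1\|_{L^2(\Omega)}\le CB^{-D/2}$, we obtain $\|g_1\|_{\kappa_\nu}\ge cB^\nu$. The norm bound of Lemma 4.1 then gives $B^{2\nu}\le CB^{1-D}\Gamma_{\kappa_\nu}(B)^2$. ∎

**Proof of Theorem 4.4 for Matérn rewards.** We may assume $\Gamma=\Gamma_\kappa(B)<\infty$. Apply Lemma 4.1 with $L=1$, and write $M=CB^{1-D}\Gamma^2$ for its bound on the squared norms. Since $\kappa(z,z)\le1$, we have $1\le g_j(z_j)^2\le M$. This proves the first claim.

Let $\mathbf K=[\kappa(z_i,z_j)]$, $\mathbf V=[g_j(z_i)]$ and $\mathbf S=[\langle g_i,g_j\rangle_\kappa]$. The matrix $\mathbf V$ is invertible, so the $g_j$ are linearly independent and $\mathbf S$ is invertible. Projecting the functions $\kappa(z_i,\cdot)$ onto their span shows that
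$$\mathbf K\succeq\mathbf V\mathbf S^{-1}\mathbf V^\top .$$
Since $\operatorname{tr}\mathbf S\le NM$, at least $N/2$ eigenvalues of $\mathbf S$ are at most $2M$. The singular values of $\mathbf V$ are at least $1/2$. Hence at least $N/2$ eigenvalues of $\mathbf K$ are at least $1/(8M)$.

Repeat each peak $\lceil M\rceil$ times, which multiplies the nonzero eigenvalues by $\lceil M\rceil$. This design has at most $2MN\le CB\Gamma^2$ points. Its information gain is at least
$$\frac N4\log\Big(1+\frac1{8\eta^2}\Big)\ge cB^D .$$
Monotonicity in $T$ gives the second claim. For the last claim, take $B$ to be a sufficiently small constant multiple of $T^{1/(2p+1)}$. ∎

**Proof for squared exponential and bilinear rewards.** Put $n=d_X$. For $\beta=c_0B$ with $c_0$ small, both reward balls contain
$$r_{w,b}(x,a)=(\beta w\cdot x+b)\,v(x,a),\qquad w\in[-1,1]^n,\quad|b|\le3n\beta .$$
Here $v=a_1$ for the bilinear kernel. For the kernel $e^{-|z-z'|^2/(2l^2)}$, take $v=a_1e^{-|z|^2/(2l^2)}$. Membership in the RKHS then follows from the power series of $e^{z\cdot z'/l^2}$. In both cases, $v$ is continuous and is nonconstant in $a$ for each $x$.

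Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2n,2n]$, and supported in $[-3n,3n]$. We use Lemma A.1 with $L=1$ and $h_{w,b}=\chi(b/\beta)g_{r_{w,b}}$.

Let $a^*(x)$ maximize $v(x,\cdot)$. For fixed $x,a',w$, put
$$\Delta=v(x,a^*(x))-v(x,a')\ge0,\qquad t=\beta w\cdot x,\qquad F(b)=\rho((t+b)\Delta)-\tfrac12 .$$
The function $F_1(b)=(1-\chi(b/\beta))F(b)$ vanishes for $|b|\le2n\beta$. Elsewhere $|t+b|\ge|b|/2$. For $j\ge1$ we have $|\rho^{(j)}(u)|\le C_je^{-|u|}$, so $|F_1^{(j)}(b)|\le C_j|b|^{-j}$ uniformly in $\Delta$. Repeated integration by parts and (1) give
$$i\tau\int\chi(b/\beta)F(b)e^{-i\tau b}db=\int(F'-F_1')e^{-i\tau b}db=e^{i\tau t}\Lambda(\tau/\Delta)+O(\beta^{-n-1}),$$
with $\Lambda(\infty)=0$. Consequently,
$$\operatorname{Re}(i\tau U_y)(x,a^*(x))=m(x)\,\varphi\big(\tau\beta(x-y)\big)+O(\beta^{-n-1}),\qquad m(x)=\int\Lambda(\tau/\Delta)\,da' .$$
We have $1\ge m(x)\ge\int\Lambda(2/\Delta)\,da'$. The last integral is positive and continuous in $x$, so it is bounded below by a constant.

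For $y\in\mathcal X$, a constant multiple of $\operatorname{Re}(i\tau U_y)$ is therefore at least $1$ at $(y,a^*(y))$. At $(x,a^*(x))$, its absolute value is at most $C(1+B|x-y|)^{-n-1}$.

Choose a lattice as in Appendix B. This gives $N\asymp B^n$ functions with squared norms at most $CB^{1-n}\Gamma^2$. Their evaluation matrix at the points $(y,a^*(y))$ has diagonal entries at least $1$ and singular values at least $1/2$. The preceding proof used only these properties. ∎

## E Proofs for Section 5

**Lemma E.1.** *Let $\varepsilon\le\varepsilon_0$ and $\delta\le1/10$. Suppose that a needle family satisfies $\|3\varepsilon g_j\|_\kappa\le\Gamma_\kappa(B)$ for all $j$. Then every sound learner uses at least $cN\varepsilon^{-2}\log(1/\delta)$ labels in expectation at $r=0$.*

*Proof.* By (N2), $|3\varepsilon q_j|\le1/4$ when $\varepsilon_0$ is small. Thus $1/2+3\varepsilon q_j$ is a preference function on which the learner must be correct. Denote the resulting law by $\mathbb P_j$, and the law at $r=0$ by $\mathbb P_0$. Let $T$ be the number of labels. We may assume $\mathbb E_0T<\infty$.

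Let $x_j$ be the context of $z_j$, and let $\mathcal E_j$ be the event that $g_j(x_j,\hat\pi(x_j))>1/2$. Outside this event, the Borda error under $\mathbb P_j$ is at least $3\varepsilon/2$. Hence $\mathbb P_j(\mathcal E_j)\ge1-\delta$.

By (N1), events belonging to the same context are disjoint. So at most one index per context has $\mathbb P_0(\mathcal E_j)>1/2$. By (N3), at least $N/2$ indices have $\mathbb P_0(\mathcal E_j)\le1/2$.

The Bernoulli relative entropy satisfies $\operatorname{kl}(\frac12,\frac12+u)\le4u^2$ for $|u|\le1/4$. Apply the chain rule and data processing to the stopped transcript, as in Kaufmann et al. (2016, Lemma 1). For each of these indices,
$$36\varepsilon^2\,\mathbb E_0\sum_{t\le T}q_j(x_t,a_t,a'_t)^2\ge\operatorname{kl}(\tfrac12,\delta)\ge\tfrac12\log\frac1{4\delta},$$
where $(x_t,a_t,a_t')$ is the query in round $t$. Sum over the indices and use (N2). ∎

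**Proof of Theorem 5.1(a) and (c).** Apply Lemma 4.1 with $L=(\log B)/(8\pi)$, which is at least $1$ for large $B$. Since $D\ge2$,
$$\|3\varepsilon g_j\|_\kappa^2\le C\varepsilon^2B^{3/2-D}\Gamma_\kappa(B)^2\le\Gamma_\kappa(B)^2 .$$
Lemma E.1 therefore applies with $N\asymp(B\log B)^D$.

For the other term, fix a smooth bump $\theta:\mathbb R^D\to[0,1]$ with $\theta(0)=1$, supported in the open ball of radius $1/2$. Let $\theta_j(z)=\theta((z-z_j)/h)$ for a grid of spacing $h$ in the cube. There are $\asymp h^{-D}$ such bumps. They have disjoint supports and Matérn norms at most $Ch^{-\nu}$, and (N3) holds for small $h$.

With $h=(C\varepsilon/B)^{1/\nu}$, the rewards $24\varepsilon\theta_j$ lie in $\mathcal R_B$. Write their preference functions as $1/2+3\varepsilon q_j$. Then
$$q_j=2\big(\theta_j(x,a)-\theta_j(x,a')\big)\big(1+O(\varepsilon^2)\big).$$
So $g_j(z_j)=2-O(h^{d_A}+\varepsilon^2)\ge1$, and $g_j\le0$ off the support of $\theta_j$. At most two of the $q_j$ are nonzero at any query. This is a needle family, and $\|3\varepsilon g_j\|_\kappa\le\Gamma_\kappa(B)$ by definition. Lemma E.1 applies with $N\asymp(B/\varepsilon)^{D/\nu}$. The larger of the two bounds gives (a).

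For (c), take $q_j=2(\theta_j(x,a)-\theta_j(x,a'))$ exactly. Averaging over an action is bounded on $H^s$, as in Appendix C, so $\|g_j\|_{\kappa_\nu}\le Ch^{-\nu}$. Apply Lemma E.1 with $h=(C\varepsilon/\Gamma_{\kappa_\nu}(B))^{1/\nu}$ and use Theorem 4.3. ∎

The upper bounds use the classical de la Vallée Poussin operator.

**Lemma E.2.** *For every integer $m\ge1$, there are at most $(3m)^D$ points of the cube and a linear map from values at these points to continuous functions, with the following property. If $g$ is uniformly within $\alpha$ of a polynomial of degree at most $m$, and the supplied values are within $\alpha$ of $g$, then the output is uniformly within $(2\cdot3^D+1)\alpha$ of $g$.*

*Proof.* Substitute $z_i=(1+\cos\vartheta_i)/2$. The polynomial becomes a trigonometric polynomial of degree at most $m$ in each variable.

Let $F_m$ be the Fejér kernel of degree $m-1$, and put $V=2F_{2m}-F_m$. Then $V$ has degree $2m-1$, and its Fourier coefficients equal $1$ up to frequency $m$. Averaging over $3m$ equally spaced angles integrates trigonometric polynomials of degree below $3m$ exactly. Discrete convolution with $V$ therefore reproduces those of degree at most $m$.

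This convolution has sup-norm operator norm at most $3$, because Fejér kernels are nonnegative with mean $1$. Take the tensor product over the $D$ coordinates and apply the triangle inequality. ∎

**Proof of Theorem 5.1(b).** The squared norm of $g$ in $\kappa_B^\star$ is the minimum of $\sum_k|\widehat g(k)|^2/\lambda_k$ over its periodic extensions. Lemma 4.2 bounds this by a constant for both $G$ and $R$. Hence $\Gamma_{\kappa_B^\star}(B)\le C$.

For any $g$ in this ball, Cauchy–Schwarz gives $\sum_k|\widehat g(k)|\le CB^{(D+1)/2}$ and
$$\sum_{|k|>n}|\widehat g(k)|\le C\Big(\sum_{|k|>n}\lambda_k\Big)^{1/2}\le CB^{(D+1)/2}e^{-cn/B}+CBn^{-\nu}.$$
For $|k|\le n$, replace $e^{ik\cdot z}$ by its Taylor polynomial of degree $m\ge2e\sqrt D\,n$. The error on the cube is at most $2^{-m}$.

Put $\alpha=\varepsilon/(4\cdot3^D+2)$ and
$$n=C\big(B\log(B/\varepsilon)+(B/\varepsilon)^{1/\nu}\big),$$
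with $C$ large. Then $g$ is within $\alpha$ of a polynomial of degree $m$.

We also have $n\le CK$. Indeed, if $1/\varepsilon\le B^{2\nu}$, then $\log(1/\varepsilon)\le2\nu\log B$. Otherwise $B\log(1/\varepsilon)\le\varepsilon^{-1/(2\nu)}\log(1/\varepsilon)\le C\varepsilon^{-1/\nu}$. Thus $m=\lceil CK\rceil$ suffices.

By Hoeffding's inequality and a union bound, all centered win rates in Algorithm 1 are within $\alpha$ of $g$ with probability $1-\delta$. On this event, Lemma E.2 gives uniform error at most $\varepsilon/2$. The greedy policy then has Borda error at most $\varepsilon$. ∎

**Proof of Proposition 5.2.** Apply the same truncation and Taylor argument with $\lambda_k=B^2(1+|k|^2)^{-s}$. It shows that $r$ is within $\alpha/2$ of a polynomial of degree $m=\lceil C(B/\varepsilon)^{1/\nu}\rceil$. So $r(x,a)-r(x,0)$ is within $\alpha$ of such a polynomial. By Lemma E.2, it suffices to estimate this difference to accuracy $\alpha$ at each grid point and act greedily.

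Since $\nu>1$, the reward is $CB$-Lipschitz. Split the segment from $0$ to $a$ into $J=\lceil CB\rceil$ equal steps, each with reward difference at most $1$ in absolute value. The win probability for each step lies in $[1/4,3/4]$.

Compare the endpoints of each step $n$ times, obtaining win rates $\hat p_1,\dots,\hat p_J$. Let $\ell$ be a fixed $C^2$ function on $[0,1]$ that equals $\rho^{-1}$ on $[1/4,3/4]$. Estimate $r(x,a)-r(x,0)$ by $\sum_i\ell(\hat p_i)$.

Taylor's theorem bounds the bias by $CJ/n$. Each of the $Jn$ labels changes the estimate by at most $C/n$. McDiarmid's inequality and a union bound show that, with probability $1-\delta$, all grid estimates are within $C\sqrt{J\log(m/\delta)/n}$ of their means.

Taking $n=\lceil CJ\varepsilon^{-2}\log(m/\delta)\rceil$ gives accuracy $\alpha$. The total number of labels is at most $(3m)^DJn$, which is the stated bound. ∎
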